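# On Decomposition Trees for Generalized Decisions: Width, Simplicity and Normal Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles of attribute subsets that jointly preserve generalized decisions can be sought top-down, by repeatedly splitting a subset in two. We ask how hard it is to choose the splits well. For decision systems with $n$ conditional attributes, the least achievable size of the largest leaf is easily approximated within the factor $\lceil n/2\rceil$. We prove that the factor $cn$ is PSPACE-hard for every constant $c<1/2$. Deciding whether some tree meets given bounds on the size of its largest leaves and on their number (counted without repetitions, with the bound in binary) is NEXP-complete. Both results hold for consistent systems with two decision classes. For lossless binary decomposition of a given table into fourth normal form, we show that the second problem is again NEXP-complete, and that deciding whether two-attribute components can be reached is PSPACE-complete.

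**Keywords:** Rough sets · Generalized decisions · Decomposition trees · Multivalued dependencies · Computational complexity

## 1 Introduction

A generalized decision lists the decision values that remain possible once some attributes have been observed [1]. Several small attribute subsets may recover the original decisions when their lists are intersected [2]. Ślęzak [3] proved that finding the simplest ensemble of such subsets is NP-hard, and proposed to construct ensembles by means of binary *∂-decomposition trees*. The outcome depends on the splits selected along the way. We study the problem of selecting them optimally, which, to our knowledge, has not been considered before. It turns out to be much harder than the problem that the trees were meant to solve. Bounds on the size and number of the largest components can be verified in NP for ensembles, whereas for trees the corresponding question provably lies outside NP.

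Section 2 states the problems, and Sect. 3 prepares the tools. Section 4 constructs decision systems whose narrow trees encode winning strategies for quantified Boolean formulas. Section 5 derives the approximation threshold and NEXP-completeness. Sections 6 and 7 treat decompositions along embedded multivalued dependencies that hold in a given table, and compare our results with earlier work on databases. Section 8 concludes the paper.

## 2 Decomposition Trees

We consider decision systems $\mathbb A=(U,A\cup D)$ with categorical attributes, represented as explicit tables, and put $n=|A|\ge2$. For $B\subseteq A$, the generalized decision of $u\in U$ is
$$\partial_B(u)=\{D(u'):u'\in U,\ B(u')=B(u)\}.$$
The system is *consistent* if every $\partial_A(u)$ is a singleton. Following [3], subsets $B_1,\dots,B_p$ form an *ensemble* if $\bigcap_i\partial_{B_i}(u)=\partial_A(u)$ for all $u$, and this fails whenever one of them is replaced by a proper subset.

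**Definition 1.** A *split* of $B\subseteq A$ is a pair $(B_l,B_r)$ of non-empty proper subsets of $B$ such that
$$\forall_{u\in U}\ \ \partial_{B_l}(u)\cap\partial_{B_r}(u)=\partial_B(u).$$
It is *irreducible* if no other split $(C_l,C_r)$ of $B$ satisfies $C_l\subseteq B_l$ and $C_r\subseteq B_r$. A *∂-decomposition tree* is a binary tree with root $A$ in which the children of every internal node form a split of that node, and no leaf has a split. The tree is *irreducible* if all its splits are. Its *width* is the largest cardinality of a leaf.

These are the trees of [3, Sect. 8], with properness of the subsets made explicit. The Boolean representation given there produces minimal pairs, so we prove our results for both arbitrary and irreducible ∂-decomposition trees. A set that has a split also has an irreducible one.

In [3], collections of subsets are compared by sorting their cardinalities in descending order and comparing the sequences lexicographically. Thus the first criterion is the largest cardinality, and the second is the number of sets attaining it. We apply this order to the set of distinct leaves of a tree.

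**Definition 2.** WIDTH asks whether a given system has a tree of width at most a given $k$. SIMPLICITY has an additional input $M$, written in binary, and asks whether there is a tree of width at most $k$ with at most $M$ distinct leaves of cardinality $k$.

**Proposition 1.** *For both arbitrary and irreducible trees, WIDTH is in PSPACE and SIMPLICITY is in NEXP.*

*Proof.* A set can be decomposed into leaves of size at most $k$ if and only if it has at most $k$ elements or has an admissible split into two such sets. This recursion has depth at most $n$, and admissible splits can be enumerated in polynomial space. Every tree has fewer than $2^n$ nodes, so it can be guessed and checked in exponential time. ∎

The analogous questions about ensembles are in NP. Indeed, each non-empty component must be the only one to exclude some decision for some object, so there are at most $|U|^2$ such components. NP-hardness is known for these ensembles [3] and for ensembles of decision bireducts [4].

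## 3 Rules and Quantified Formulas

We first introduce a language for prescribing splits. A *cover* of $B$ is a pair of proper subsets whose union is $B$. For a cover $(B_l,B_r)$ we always write
$$L=B\setminus B_l,\qquad R=B\setminus B_r.$$
These sets are non-empty and disjoint.

**Definition 3.** A *rule* is a pair $(Q,S)$ of subsets of $A$ with $Q\ne\emptyset$. A set $B$ *activates* it if $Q\subseteq B$ and $B\cap S=\emptyset$. A cover of $B$ *respects* a list of rules if $Q\subseteq B_l$ or $Q\subseteq B_r$ for every rule that $B$ activates.

For example, the *edge rules* of a graph on $A$ are the pairs $(\{a,b\},\emptyset)$ for its edges $ab$. A cover respects them if and only if no edge joins $L$ to $R$. The next construction uses the familiar idea of prescribing entries of a discernibility matrix [5].

**Proposition 2.** *Given a list of rules, one can construct in polynomial time a consistent system with two decision classes whose splits are exactly the covers respecting the list.*

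*Proof.* Add the rules $(\{a\},\emptyset)$ for $a\in A$, which every cover respects. For each rule $\rho=(Q,S)$, create an object $u_\rho$ with decision $0$ and value $\rho$ on all conditional attributes. For each $q\in Q$, create an object $u_{\rho,q}$ with decision $1$, a fresh value $(\rho,q)$ on $S\cup\{q\}$, and value $\rho$ elsewhere.

Every non-empty $B$ discerns objects belonging to different rules. Therefore
$$|\partial_B(u_{\rho,q})|=1\iff B\cap(S\cup\{q\})\ne\emptyset,$$
$$|\partial_B(u_\rho)|=1\iff Q\subseteq B\ \text{ or }\ B\cap S\neq\emptyset.$$
In particular, the system is consistent. A pair of non-empty proper subsets is a split of $B$ if and only if each of these conditions that holds for $B$ also holds for one of the subsets. The added rules force the pair to be a cover. For a cover, the only remaining requirement concerns $u_\rho$ with $\rho$ activated by $B$, and it says that one side contains $Q$. ∎

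A set $C\subseteq B$ is *bound in* $B$ if every two distinct elements of $C$ belong to some $Q\subseteq C$ such that $(Q,S)$ is a rule activated by $B$.

**Proposition 3.** *Suppose that all splits of a tree are covers respecting a list of rules. If $C$ is bound in a node, then some leaf below that node contains $C$.*

*Proof.* If $C$ met both $L$ and $R$, some activated rule would not be respected. Hence one child contains $C$, and $C$ is bound in that child. ∎

Our reductions start from a prenex quantified Boolean formula $\Psi$ whose matrix $\psi$ is a conjunction of non-empty clauses with at most three literals each. Deciding its truth is PSPACE-complete [6,7]. A *strategy* chooses the value of each existential variable as a function of the earlier values. Its *plays* are the full assignments consistent with it. It is *winning* if all its plays satisfy $\psi$. We write $X_\sigma$ for the set of literals made true by a partial assignment $\sigma$.

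Some $r$ existential variables may be *marked*. Let $K$ be the set of their literals. For a strategy $\tau$, put
$$\mathcal K(\tau)=\{K\cap X_\sigma:\sigma\text{ is a play of }\tau\}.$$

**Proposition 4.** *For formulas with $r\ge2$ marked variables, where $r$ is part of the input, it is NEXP-hard to decide whether some winning strategy satisfies $|\mathcal K(\tau)|\le2^{r-1}$.*

*Proof.* Satisfiability of a 3-CNF formula $F$ described by a circuit is NEXP-complete [7,8]. We may assume that $F$ has $2^{r-1}$ variables, that its literals are named by $r$-bit strings, and that the circuit maps each bit string $e$ of a fixed length to the three literals of clause $e$. Modify the circuit so that $z\vee\neg z\vee z$ is a clause for every variable $z$. Then $F$ is satisfiable if and only if some set of at most $2^{r-1}$ literals meets all its clauses.

Introduce variables $g$ for gate values and construct $\psi$ so that $\exists g\,\psi(e,v,g)$ says that literal $v$ occurs in clause $e$. Take $\Psi=\forall e\,\exists v\,\exists g\,\psi$ and mark the bits of $v$. The values of $v$ used by a winning strategy meet all clauses of $F$. Conversely, every set meeting all clauses yields a winning strategy that uses only its members. ∎

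Inserting unused variables into the prefix changes neither the truth of $\Psi$ nor the minimum of $|\mathcal K(\tau)|$ over winning strategies.

## 4 Trees as Strategies

We need a graph that has no triangles but cannot be separated into substantially smaller pieces. For every $\kappa\ge2$ not divisible by three, Alon [9] gives a triangle-free regular graph $\Gamma$ with $N=2^{3\kappa}$ vertices and degree $d=2^{\kappa-1}(2^{\kappa-1}-1)$. It can be constructed in time polynomial in $N$, and its non-principal eigenvalues have absolute values at most $\lambda=O(2^\kappa)$. The expander mixing lemma [10] states that
$$\bigl|e(Y,Y')-d|Y||Y'|/N\bigr|\le\lambda\sqrt{|Y||Y'|}$$
for all vertex sets $Y,Y'$. Consequently, for some $h=O(N^{2/3})$, any two vertex sets of size greater than $h$, disjoint or not, are joined by an edge. We always take $N>2h$.

Let $Z$ be the vertex set of $\Gamma$. Greedy coloring partitions it into non-empty independent sets $Z_1,\dots,Z_t$, where $2\le t=O(N^{2/3})$.

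**Attributes.** Let $\Psi$ have variables $x_1,\dots,x_m$, in this order, with $x_m$ existential and unmarked. The *literal* $x_i^\alpha$, for $\alpha\in\{0,1\}$, stands for $x_i=\alpha$. A *block* consists of $t$ new attributes, one of each color $1,\dots,t$. A universal variable $x_i$ receives two disjoint blocks $\Lambda_i^0,\Lambda_i^1$. An existential variable receives one block $\Lambda_i^0=\Lambda_i^1$. All literals have color $1$. Put
$$H_i^\alpha=\Lambda_i^\alpha\cup\{x_i^\alpha\},\qquad A_i=H_i^0\cup H_i^1,\qquad A=Z\cup A_1\cup\dots\cup A_m.$$

**Graph.** Extend $\Gamma$ to a graph $G$ on $A$. Join every attribute of color $c$ outside $Z$ to all of $Z_c$. Join two attributes outside $Z$ if their colors have different parity and at least one of them lies in a block of a universal variable. As an exception, put no edges between $H_i^0$ and $H_i^1$.

The graph $G$ is triangle-free. A triangle cannot lie inside $Z$. It cannot have exactly two vertices in $Z$, because each $Z_c$ is independent. It cannot have exactly one, because the other two would have the same color. Finally, $G$ is bipartite outside $Z$. Note also that every attribute has a neighbor in $Z$, and every element of $Z$ has a neighbor in every block.

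**Rules.** Call $B\subseteq A$ *regular* if the following hold for all $i$ and $\alpha$:

- (a) $Z\subseteq B$, and $B$ contains $x_i^0$ or $x_i^1$.
- (b) $B$ contains a literal of every clause of $\psi$.
- (c) If $x_i^0,x_i^1\in B$, then $A_j\subseteq B$ for all $j\ge i$.
- (d) If $B$ meets $\Lambda_i^\alpha$, then $A_j\subseteq B$ for all $j>i$.
- (e) If $x_i$ is universal and $B$ meets $\Lambda_i^\alpha$, then $x_i^\alpha\in B$.

Regularity is a conjunction of polynomially many conditions of the form "if $P\subseteq B$, then $B\cap S\ne\emptyset$", with $S\neq\emptyset$. A *trigger* is a set consisting of two adjacent elements of $Z$ and one block attribute. Let $S_*$ be the union of the blocks of $x_1,\dots,x_{m-1}$. We use three kinds of rules:

1. The edge rules of $G$.
2. The *stopping rules* $(P\cup\Theta\cup\{y,z\},S)$, for every regularity condition $(P,S)$, every trigger $\Theta$, and all $y,z\in A$.
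3. The *marking rules* $(\{x,x'\},S_*)$, for distinct $x,x'\in K$.

Let $\mathbb A_\Psi$ be the system given by Proposition 2. Its size is polynomial in $N$ and the length of $\Psi$.

Regular sets and sets without triggers activate no stopping rule. On the other hand, **an irregular set containing a trigger has no split**: for any cover, a stopping rule with $y\in L$ and $z\in R$ is not respected.

**Proposition 5.** *For every winning strategy $\tau$, the system $\mathbb A_\Psi$ has an irreducible tree in which each leaf has at most two elements or is contained in $K'\cup\{z\}$ for some $K'\in\mathcal K(\tau)$ and $z\in Z_1$.*

*Proof.* For an initial segment $\sigma$ of a play of $\tau$, put
$$B_\sigma=Z\cup X_\sigma\cup\bigcup_{j>|\sigma|}A_j.$$
The root corresponds to the empty segment. To *peel* an attribute $v\notin Z$ from $B\supseteq Z$ means to use the cover consisting of $B\setminus\{v\}$ and the *star* formed by $v$ and its neighbors in $B$. The star is a proper subset because it does not contain $Z$.

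Consider $B_\sigma$ with $i=|\sigma|+1\le m$.

- If $x_i$ is existential and $\tau$ chooses $\alpha$, peel $x_i^{1-\alpha}$ and then all attributes of its block. This leads to $B_{\sigma\alpha}$.
- If $x_i$ is universal, use the cover $(B_\sigma\setminus H_i^1,B_\sigma\setminus H_i^0)$. In each child, peel the remaining block of $x_i$. This leads to $B_{\sigma0}$ and $B_{\sigma1}$.

All these nodes, apart from the stars, are regular. Condition (b) holds because their literals include a play of $\tau$, and the other conditions follow from the order of removal. The covers respect the edge rules. A marking rule can be activated only after $S_*$ has been removed. From then on we peel only elements of $A_m$, so all marked literals stay together. Thus all these covers are splits.

A split is irreducible if every attribute of $B_l\cap B_r$ has a neighbor in $L$ and a neighbor in $R$. Indeed, any deletion then leaves an attribute or an edge uncovered. At a universal split, each shared attribute has a neighbor in both blocks. When $v$ is peeled, each shared attribute is adjacent to $v$ and has a neighbor in $Z$. That neighbor is outside the star, since $G$ is triangle-free. Hence all splits used so far are irreducible.

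Complete the tree by arbitrary irreducible splits below the stars and below the final sets $Z\cup X_\sigma$. None of these sets contains a trigger. Thus any two attributes $y,z$ of a leaf $C$ are adjacent or belong to a marking rule activated by $C$. Otherwise $(C\setminus\{y\},C\setminus\{z\})$ would be a split. A leaf with at least three attributes must therefore activate a marking rule.

This cannot happen below a star. If a star contains two literals, then its center lies in a block of a universal variable, and hence in $S_*$. The center is adjacent to all other elements of the star, so it belongs to every node below it.

Below $Z\cup X_\sigma$, such a leaf contains a marked literal. Each of its other elements is then a marked literal or lies in $Z_1$. At most one lies in $Z_1$, because $Z_1$ is independent. ∎

The converse holds even for trees whose leaves may contain most of $Z$.

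**Proposition 6.** *If a tree for $\mathbb A_\Psi$ has width less than $N-h$, then there is a winning strategy $\tau$ such that every set $K'\cup\{z\}$, with $K'\in\mathcal K(\tau)$ and $z\in Z_1$, is contained in a leaf.*

*Proof.* Call a node a *$\sigma$-position* if it is regular and its literals are exactly $X_\sigma$ together with both literals of every later variable. The root is a position for the empty assignment.

Suppose that a $\sigma$-position exists and $i=|\sigma|+1\le m$. Choose one, $B$, of minimum cardinality. It contains $Z\cup A_i$, so it is not a leaf. No edge joins $L$ to $R$, and we may assume that $|L\cap Z|\le h$.

Fix $\alpha\in\{0,1\}$. We claim that some child $B'$ meets $\Lambda_i^\alpha$ and contains at least $N-h$ elements of $Z$. If $B_l$ meets $\Lambda_i^\alpha$, take $B'=B_l$. Otherwise $\Lambda_i^\alpha\subseteq L$. Every element of $Z$ then has a neighbor in $L$, so $R\cap Z=\emptyset$, and we take $B'=B_r\supseteq Z\cup\Lambda_i^\alpha$.

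Since $N-h>h$, the set $B'$ contains a trigger. It is too large to be a leaf, so it is regular. By (a) it contains $X_\sigma$, and by (d) it contains every $A_j$ with $j>i$. It cannot contain both literals of $x_i$, by minimality of $B$. Hence it is a $\sigma\beta$-position for some $\beta$. If $x_i$ is universal, then $\beta=\alpha$ by (e).

Thus positions exist for both extensions at a universal variable, and for at least one extension at an existential variable. This defines a strategy $\tau$ with a position for every play $\sigma$. It is winning by (b). By (d), the position of a play avoids $S_*$, because it does not contain all of $A_m$. Therefore $(K\cap X_\sigma)\cup\{z\}$ is bound in that position for every $z\in Z_1$. Proposition 3 completes the proof. ∎

## 5 Complexity of Optimal Trees

We can now show that it is hard to tell whether splitting can lead to pairs of attributes or achieves almost nothing.

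**Theorem 1.** *For every fixed $\gamma\in(2/3,1)$, it is PSPACE-hard to distinguish systems having an irreducible tree of width $2$ from systems in which every tree has width at least $n-n^\gamma$. This holds for consistent two-class systems that have an ensemble with components of size at most $2$. In particular, WIDTH is PSPACE-complete for $k=2$, for both arbitrary and irreducible trees.*

*Proof.* Use $\mathbb A_\Psi$ with no marked variables. We have $n-(N-h)=O(mN^{2/3})$, so we can choose $N$ polynomial in $m$ with $N-h\ge n-n^\gamma$. If $\Psi$ is true, Proposition 5 gives an irreducible tree of width $2$. If it is false, Proposition 6 shows that every tree has width at least $N-h$.

Every rule either has $S\ne\emptyset$ or has $Q$ contained in an edge, and every attribute belongs to an edge. By the equivalences in the proof of Proposition 2, the edges of $G$ jointly recover all decisions. Shrinking them as long as this remains true gives the required ensemble. ∎

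This determines the best polynomial-time approximation factor, including its leading constant. By approximation within a factor $f$ we mean computing a number between the minimum width and $f$ times the minimum width.

**Theorem 2.** *For both arbitrary and irreducible trees, minimum width can be approximated within $\lceil n/2\rceil$ in polynomial time. For every constant $c\in(0,1/2)$, approximation within $cn$ for all sufficiently large $n$ is PSPACE-hard.*

*Proof.* Test whether $\bigcap_{a\in A}\partial_{\{a\}}(u)=\partial_A(u)$ for all $u$. If not, no tree has width $1$, and we output $n$. If so, any partition of $A$ into two nearly equal halves is a split. It can be shrunk to an irreducible split, so we may output $\lceil n/2\rceil$.

Hardness follows from Theorem 1, since $2cn<n-n^\gamma$ for large $n$. ∎

For width, the two subtrees of a node can be optimized independently. This is no longer so when distinct leaves are counted, because distant branches may share them.

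**Theorem 3.** *SIMPLICITY is NEXP-complete, for both arbitrary and irreducible trees, even for consistent two-class systems.*

*Proof.* Take $\Psi$ from Proposition 4. Put $k=r+1\ge3$, choose $N$ with $N-h>k$, and let $M=|Z_1|\,2^{r-1}$.

If a winning strategy satisfies $|\mathcal K(\tau)|\le2^{r-1}$, Proposition 5 gives an irreducible tree meeting both bounds. Conversely, suppose that some tree meets them, and take $\tau$ from Proposition 6. Each set $K'\cup\{z\}$ has $k$ elements, so it is itself a leaf. Hence $|Z_1|\,|\mathcal K(\tau)|\le M$. Membership in NEXP is part of Proposition 1. ∎

The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$. Therefore, without any unproved assumption, no polynomial-time algorithm computes the size and number of the largest sets in the simplest collection of leaves.

The construction also qualifies a remark in [3, Sect. 8] that the leaves always form an ensemble. They do recover $\partial_A$, but minimality can fail even for irreducible trees and after removing repetitions. Indeed, let $F$ in Proposition 4 consist only of the added tautologies. Then $\mathbb A_\Psi$ has size polynomial in $r$ and has an irreducible tree of width $r+1$. That tree has at least $2^{r-1}$ distinct leaves, while an ensemble has at most $|U|^2$ non-empty components.

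## 6 Lossless Decompositions

Generalized decisions are closely related to embedded multivalued dependencies [3]. We now consider a table over $A$ with no distinguished decision.

**Definition 4.** A cover $(B_l,B_r)$ of $B$ is *lossless* if the projection of the table onto $B$ is the natural join of its projections onto $B_l$ and $B_r$. *Lossless trees* are defined as in Definition 1, with lossless covers in place of splits.

In the terminology of [3], losslessness says that $L$ is ∂-independent from $R$ subject to $B_l\cap B_r$. Such a cover is the basic step of Fagin's decomposition into fourth normal form (4NF) [11]. If the table satisfies no non-trivial functional dependency, then a projection is in 4NF exactly when it has no lossless cover. Lossless trees are then precisely the runs of that procedure, with dependencies read from the projections of the table.

Earlier work includes NP-hardness results for Boyce–Codd normal form [12], algorithms for finding some 4NF decomposition [13], and methods for mining acyclic schemes from tables [14]. The closest result is due to Gottlob [15]: for every fixed $k\ge2$, it is coNP-complete to decide whether a table is the join of its $k$-ary projections. We show that reaching such a decomposition by binary steps is hard even when it is known to exist.

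**Theorem 4.** *For lossless trees, WIDTH is PSPACE-complete for $k=2$, and SIMPLICITY is NEXP-complete. For every fixed $\varepsilon\in(0,1/2)$, it is PSPACE-hard to distinguish minimum width $2$ from minimum width greater than $(1/2-\varepsilon)n$. All three statements hold for tables that are the join of their binary projections and satisfy no non-trivial functional dependency.*

The proof is given in Sect. 7. It needs a different construction, because a join may create tuples that are not objects of the table. We can still implement small rules, at the cost of additional edges. We combine them by taking a union over disjoint domains, as is standard in constructing Armstrong relations [16].

**Proposition 7.** *Consider a list of rules with $Q\cap S=\emptyset$, $2\le|Q|\le5$ and $|S|\le3$. Assume that $|Q|=2$ whenever $S=\emptyset$, and that the list contains $(\{q,s\},\emptyset)$ for every rule $(Q,S)$ and all $q\in Q$, $s\in S$. One can construct in polynomial time a table whose lossless covers are exactly the covers that respect the list and have intersecting sides. The table is the join of its binary projections and satisfies no non-trivial functional dependency.*

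*Proof.* For each rule $(Q,S)$, form a relation as follows. Attributes of $Q$ take values in $\{0,1\}$, not all zero. Each attribute of $S$ takes as its value the name of some attribute of $Q$ that has value $1$. All such tuples are included, and all other attributes are constant. There are at most $2^5\cdot5^3$ tuples.

Within these domains, the projection onto $B$ is described by two kinds of constraints:

- For $q\in Q\cap B$ and $s\in S\cap B$, if $s$ names $q$, then $q$ has value $1$.
- If $B$ activates the rule, then the values on $Q$ are not all zero.

Indeed, a tuple satisfying them can be extended by putting $1$ on $Q\setminus B$. Some attribute of $Q$ now has value $1$, and all attributes of $S\setminus B$ can name it.

If a cover respects the list, then each constraint lies within one side, so the cover is lossless for this relation. If $B$ activates $(Q,S)$ and neither side contains $Q$, then the join contains a tuple with zeros on all of $Q$, so the cover is not lossless.

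For each $a\in A$, add a relation consisting of two tuples that differ only on $a$. Every cover is lossless for it. Together, these relations violate all non-trivial functional dependencies.

Take the union of all the relations after making their domains disjoint. A cover with intersecting sides is lossless for the union if and only if it is lossless for every part. A cover with disjoint sides is never lossless, since its join mixes different parts. Finally, each part is defined by constraints on at most two attributes, and binary projections prevent mixing parts. Thus the table is their join. ∎

## 7 Lossless Trees as Strategies

By inserting unused variables, assume that
$$\Psi=\exists x_1\forall y_1\cdots\exists x_m\forall y_m\,\psi,$$
with $x_m$ unmarked. Add the clauses $x_i^0\vee x_i^1$ to $\psi$.

Let $E_1$ consist of the literals $x_i^\alpha,y_i^\alpha$ and new attributes $a_i^\alpha,c_i^\alpha$, for $i\le m$. Let $E_2$ consist of new attributes $b_i^\alpha$, for $i\le m+1$. For $j=1,2$, take a new attribute $t_j$ and a set $W_j$ of $N\ge2$ new attributes, where $N$ is now a free parameter. Put
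$$T_j=W_j\cup\{t_j\},\qquad V_j=E_j\cup T_j,\qquad T=T_1\cup T_2,\qquad A=V_1\cup V_2.$$
Let $G$ be the complete bipartite graph between $V_1$ and $V_2$, with the edges $b_i^\alpha a_i^{1-\alpha}$ and $b_i^\alpha y_i^{1-\alpha}$ removed for $i\le m$.

A set satisfies an *implication* $P\Rightarrow S$ if it does not contain $P$ or it meets $S$. We use the following implications, for $i\le m$ and $\alpha,\beta\in\{0,1\}$, omitting braces around singletons:

- (I1) $b_i^\alpha\Rightarrow a_i^\alpha$, $\quad b_i^\alpha\Rightarrow c_i^\alpha$, $\quad c_i^\alpha\Rightarrow b_{i+1}^\beta$.
- (I2) $\{a_i^\alpha,c_i^{1-\alpha}\}\Rightarrow b_i^\alpha$, $\quad\{y_i^\alpha,c_i^{1-\alpha}\}\Rightarrow b_i^\alpha$, $\quad\{x_i^0,x_i^1\}\Rightarrow b_i^\alpha$.
- (I3) $b_{m+1}^\alpha\Rightarrow C$, for every clause $C$ of $\psi$.
- (I4) $v\Rightarrow w$, for $v\in E_j$, $w\in W_{3-j}$ and $j=1,2$.

For each implication $P\Rightarrow S$ with $P\subseteq E_j$, introduce the *implication rules*
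$$(P\cup\{t_j,w,w'\},S),\qquad w,w'\in W_j.$$
Add the edge rules of $G$ and the *marking rules* $(\{x,x',t_1\},\{b_m^0\})$ for distinct $x,x'\in K$. In every rule, all pairs between $Q$ and $S$ are edges. Thus Proposition 7 provides a table. Put
$$V_*=T_2\cup\{b_m^1,b_{m+1}^0,b_{m+1}^1\}.$$

**Proposition 8.** *For every winning strategy $\tau$, there is a lossless tree in which each leaf has at most two elements or is contained in $K'\cup\{t_1,z\}$ for some $K'\in\mathcal K(\tau)$ and $z\in V_*$.*

*Proof.* To *drop* $v\in E_j$ from $B\supseteq T$ means to use the cover $(B\setminus\{v\},B\setminus\{t_j\})$. We call the second child a *side set* and continue with the first.

For $i=1,\dots,m$, proceed as follows.

1. Drop the literal of $x_i$ rejected by $\tau$.
2. Form two children, where child $\alpha$ loses $a_i^{1-\alpha},b_i^{1-\alpha},y_i^{1-\alpha}$.
3. In child $\alpha$, drop $c_i^{1-\alpha},b_i^\alpha,a_i^\alpha,c_i^\alpha$, in this order.

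Afterwards drop $b_{m+1}^0$ and $b_{m+1}^1$. We reach $B=T\cup X_\sigma$ for a play $\sigma$. Cover it by the side set $B\setminus\{t_1\}$ and the *final set* $B\setminus W_1$.

Every node containing $T$ satisfies all implications. For (I1) and (I2), this follows from the order of removal. For (I3), its literals include a play of $\tau$. Condition (I4) is immediate. In none of the covers does an edge join $L$ to $R$. A node containing $T$ lacks $b_m^0$ only after step 2 for $i=m$. From then on, its marked literals form a member of $\mathcal K(\tau)$ and stay together with $t_1$, and its $V_2$-part lies in $V_*$. Thus all covers respect the rules. Their sides intersect, so they are lossless.

Consider a side set $B\setminus\{t_j\}$. It activates no implication rule, since $t_j$ belongs to no set $S$. This remains true after deleting elements of $V_{3-j}$: such an element belongs to $S$ only in rules with $t_j\in Q$. Repeatedly replace a set $C$ by $C\setminus\{p\}$ and $C\setminus\{q\}$, where $p,q\in C\cap V_{3-j}$ are distinct and do not lie in a common activated marking rule. These covers are lossless.

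When this process stops, the $V_{3-j}$-part of each resulting set is a single attribute or a subset of $(K\cap B)\cup\{t_1\}$. The second alternative is needed only if $j=2$ and $b_m^0\notin B$. None of these sets, and no final set, contains the set $Q$ of an implication rule. Complete the tree arbitrarily below them.

In a leaf with at least three attributes, every two attributes must be adjacent or lie in a common activated marking rule. Such a leaf has at most one element of $V_2$, and its $V_1$-part consists of $t_1$ and at least two marked literals. It therefore lies below a final set, or below a side set $B\setminus\{t_2\}$ with $b_m^0\notin B$. In both cases it has the required form. ∎

**Proposition 9.** *If a lossless tree has width at most $N$, then there is a winning strategy $\tau$ such that every set $K'\cup\{t_1,z\}$, with $K'\in\mathcal K(\tau)$, $|K'|\ge2$ and $z\in V_*$, is contained in a leaf.*

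*Proof.* A node containing $T_j$ satisfies every implication with $P\subseteq E_j$. Otherwise $P\cup T_j$ would be bound in it, and Proposition 3 would give a leaf of size greater than $N$. Call a node *main* if it contains $T$. Main nodes are internal and satisfy all implications.

Consider the cover at a main node that meets both $E_1$ and $E_2$. If one of $L,R$ meets $T_j$, the other lies in $V_j$, because $T_j$ is completely joined to $V_{3-j}$. Suppose that both meet $T$. Then both lie in the same $V_j$, and one contains some $w\in W_j$. The child lacking $w$ contains $T_{3-j}$ and an element of $E_{3-j}$, contrary to (I4). Consequently:

$(*)$ Either both children are main, or one child is main and has lost elements of only one of $E_1,E_2$.

Let $\sigma$ assign the first $i-1$ pairs of variables. Call a main node a *$\sigma$-position* if it contains $b_i^0,b_i^1$ and contains no literal falsified by $\sigma$. The root is a position for the empty assignment.

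For $i\le m$, choose a $\sigma$-position $B$ of minimum cardinality. By (I1), it contains $a_i^0,a_i^1,c_i^0,c_i^1$. A main child that loses only elements of $E_1$ would be a smaller $\sigma$-position. The same holds for a main child that loses only elements of $E_2$, because (I2) forces it to retain $b_i^0,b_i^1$. Hence, by $(*)$, both children are main. By minimality, neither contains both $b_i^0$ and $b_i^1$. We may therefore name them $B^0,B^1$ so that
$$b_i^\alpha\in B^\alpha\setminus B^{1-\alpha}.$$

Each literal of $x_i$ is adjacent to both $b_i^0$ and $b_i^1$. If it belongs to $B$, it must belong to both children. By (I2), a child cannot contain both literals of $x_i$. Thus there is a value $\beta$, common to both children, with $x_i^{1-\beta}\notin B$.

By (I1), the child $B^\alpha$ contains $c_i^\alpha,b_{i+1}^0,b_{i+1}^1$. By (I2), it does not contain $y_i^{1-\alpha}$. Hence it is a $\sigma\beta\alpha$-position, for both values of $\alpha$.

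These choices of $\beta$ define a strategy $\tau$, which is winning by (I3). Every $K'\in\mathcal K(\tau)$ occurs in a play with $y_m=1$. The last child $B^1$ constructed for that play contains $V_*\cup\{t_1\}$ and lacks $b_m^0$. It contains $K'$ because of the clauses $x_i^0\vee x_i^1$. If $|K'|\ge2$, then $K'\cup\{t_1,z\}$ is bound in it for every $z\in V_*$, and Proposition 3 applies. ∎

*Proof of Theorem 4.* Losslessness of a cover can be tested in polynomial time, so the upper bounds follow as in Proposition 1.

With no marked variables, Propositions 8 and 9 give minimum width $2$ if $\Psi$ is true, and minimum width greater than $N$ otherwise. Since $n=2N+10m+4$, we can choose $N=O(m/\varepsilon)$ with $N\ge(1/2-\varepsilon)n$.

For SIMPLICITY, take $\Psi$ from Proposition 4 and put $N=k=r+2$ and $M=|V_*|\,2^{r-1}$. Proposition 8 turns a winning strategy with $|\mathcal K(\tau)|\le2^{r-1}$ into a tree meeting both bounds. Conversely, Proposition 9 turns such a tree into a winning strategy with $|V_*|\,|\mathcal K(\tau)|\le M$. The additional properties of the tables follow from Proposition 7. ∎

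## 8 Conclusions and Future Directions

We determined the complexity of optimizing top-down decompositions under the first two criteria of the simplicity order. For ∂-decomposition trees, the elementary approximation factor $\lceil n/2\rceil$ for width is asymptotically the best possible unless $\mathrm P=\mathrm{PSPACE}$. Taking the number of distinct largest leaves into account makes the problem NEXP-complete. Both completeness results also hold for the binary 4NF decomposition procedure applied to an explicit table. In all our constructions, a representation by pairs of attributes exists. The difficulty comes from requiring every intermediate split to preserve all the information in its parent.

Our tables have attribute domains of unbounded size, and we do not know whether the same bounds hold for binary attributes. We have also evaluated the leaves as they are produced, removing only repetitions. It would be useful to determine how much can be gained by alternating local splits with a global removal of attributes that other components have made redundant.
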